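\documentclass[3p,preprint]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Smon}{\Sigma_{\rm mon}}
\newcommand{\Sexact}{\Sigma_{\rm ex}}
\newcommand{\ddt}{\tfrac{\rm d}{{\rm d}t}}

\begin{document}

\begin{frontmatter}

\title{Exact feasibility conditions for bang-bang funnel control of a class of\\ epidemic models with limited ICU capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when the bang-bang funnel controller keeps the number of symptomatic infected below the intensive care capacity in a SIRASD model with a lagging population response. For all non-degenerate parameters we prove that suitable switching thresholds exist whenever a permanent lockdown respects the capacity. Under two explicit assumptions, on the infectiousness of the symptomatic and on the population response, this condition is also necessary, even among all measurable inputs. The peak of the closed loop then lies between the peaks of two single lockdowns. Under a third assumption, which in particular requires that symptomatic infections last at least as long as asymptomatic ones, we determine the set of feasible thresholds exactly. These results correct and sharpen a feasibility theorem of Berger. In his example, with capacity $44$, we show that every upper threshold up to $35$ is feasible and that none from $36$ on is.
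\end{abstract}

\end{frontmatter}

\section{Introduction}

A simple way to manage an epidemic is to order social distancing when the number of symptomatic patients reaches an upper threshold, and to lift it when this number has dropped to a lower one. Such a rule needs only one measured quantity. However, the population reacts with a lag and the asymptomatic infected are not observed, so the number of patients overshoots the upper threshold. The question is which thresholds keep it below the capacity of the intensive care units (ICU), and whether a more elaborate policy could manage with a smaller capacity.

The closest earlier work is that of Berger~\cite{Berg20}. He formulated this rule as a version of the bang-bang funnel controller of Liberzon and Trenn~\cite{LibeTren13} and applied it to the SIRASD model of Morato et al.~\cite{MoraBast20}. His main result~\cite[Thm.~4.1]{Berg20} asserts that five conditions (A1)--(A5) are sufficient for feasibility. He points out that they are conservative, and he remarks without proof that no switching strategy can succeed if a permanent lockdown fails. The conditions do not involve the speed of the population response, and we show in Section~\ref{Sec:Ex} that the theorem does not hold as stated. Therefore, we use none of its conclusions.

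Exact feasibility criteria for an ICU constraint are known for the SIR model with instantaneous control of the transmission rate~\cite{AnguCast21,AvraFred22}, see also~\cite{MiclSpir22}. Viable sets have been studied for the Ross--Macdonald model~\cite{DeLaSepu16}, the SEIR model~\cite{EsteLevi21} and a delayed SIR model~\cite{BredDell25}, and a prevalence constraint for SIR models with static behavioral feedback is treated in~\cite{AlutCian25}. The resulting policies depend on the state of the model, as do those based on control barrier functions~\cite{AmesMoln20}. For two-valued inputs, convergence of a sliding-mode controller which uses the prevalence and its derivative is proved in~\cite{BisiPill21}, and the long-time behavior of a SIR model with a two-threshold switch is analyzed in~\cite{ChlaKopf20}. We are not aware of a necessary and sufficient condition for a threshold rule to respect a capacity in the presence of an unobserved infectious compartment and a lagging response.

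In the present paper we obtain such conditions, without changing the model or the controller of~\cite{Berg20}. Let $\vp^*$ be the peak number of symptomatic infected under a permanent lockdown. Let $\Pi(\eps)$ be the peak if a single, permanent lockdown begins when this number first reaches~$\eps$, and let $\Phi(\eps^-,\eps)$ be the peak of the closed loop with thresholds $\eps^-<\eps$. We prove the following.
\begin{itemize}
\item For all non-degenerate parameters, $\Phi(\eps^-,\eps)\le\vp^*$ if $\eps$ is small enough. Moreover, an explicit inequality is sufficient for feasibility, and the total number of switches has an explicit bound.
\item Under the assumptions (B1)--(B2) of Section~\ref{Sec:Model}, no input achieves a peak below~$\vp^*$, and $\Pi(\eps)\le\Phi(\eps^-,\eps)\le\Pi(\kappa\eps)$ with an explicit constant $\kappa\ge1$. So the threshold rule can respect every capacity which any policy can respect. The assumptions ask that the symptomatic are not much less infectious than the asymptomatic, and that the response depends only weakly on the prevalence.
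\item Under the additional assumption (B3), which mainly asks that symptomatic infections last at least as long as asymptomatic ones, $\Phi(\eps^-,\eps)=\Pi(\eps)$. If they are shorter, then this identity can fail.
\end{itemize}

The proofs combine a comparison principle with estimates of the unobserved compartment at the switching times. For the former we use the number of new infections as the independent variable. This device is standard for the SIR model, where it leads to a scalar comparison, see e.g.~\cite{ChikPegd20}. Here we show that, after a further change of coordinates, the full model admits a comparison argument of Kamke type, cf.~\cite{Smit95}. The explicit inequality rests on a weighted sum of the infected compartments, as used for peak estimates in~\cite{Feng07}; see also the copositive Lyapunov functions in~\cite{BlanBolz21}.

\section{Epidemiological model and system class}\label{Sec:Model}

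\subsection{Dynamics of the epidemic}

The population consists of susceptible ($S$), asymptomatic infected ($I_A$), symptomatic infected ($I_S$), recovered ($R$) and deceased ($D$) individuals. The model from~\cite{Berg20,MoraBast20} reads
\begin{equation}\label{eq:model}
\begin{aligned}
 \dot S&=-F, & \dot I_A&=(1-p)F-aI_A, & \dot I_S&=pF-bI_S,\\
 \dot D&=\rho bI_S,\quad & \dot R&=aI_A+(1-\rho)bI_S,\quad & \dot\psi&=\gamma_0(1-\psi)(1-u)+\gamma_1(K\bar\psi-\psi)u,
\end{aligned}
\end{equation}
where
\[
 F=\psi\,G\,\frac{S}{P},\qquad G=\beta_AI_A+\beta_SI_S,\qquad P=N-D,\qquad K=1-k\,\frac{I_A}{P}.
\]
Here $\beta_A,\beta_S$ are transmission coefficients, $a,b$ are removal rates, $p$ is the probability of developing symptoms and $\rho$ is the probability that a symptomatic infection is fatal. In the notation of~\cite{Berg20} we have $a=\alpha_A$, $b=\frac{\alpha_S}{1-\rho}$ and $k=\gamma_K\frac{\rho\alpha_A}{1-\rho}$. The initial values are $S^0,I_A^0,I_S^0,R^0$, $D(0)=0$ and $\psi(0)=1$, and $N=S^0+I_A^0+I_S^0+R^0$.

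\subsection{Population response}

The variable $\psi$ is the relative level of contacts. During a lockdown ($u=1$) it approaches $K\bar\psi$ at rate~$\gamma_1$, and without measures ($u=0$) it returns to~$1$ at rate~$\gamma_0$. The gain $k$ describes how compliance increases with the prevalence. The controller will use only the values $0$ and~$1$. Since we compare it with arbitrary policies, an \emph{input} is any measurable function $u:\R_{\ge0}\to[0,1]$, and solutions are locally absolutely continuous.

\subsection{Control objective}

For a given capacity $\vp^+>0$, determined by the number of ICU beds, we require
\begin{equation}\label{eq:ICU}
 \forall\,t\ge0:\quad I_S(t)<\vp^+ .
\end{equation}
By Lemma~\ref{lem:basic}, $I_S$ is positive and tends to zero for every input. Hence it attains its maximum, which we call the \emph{peak}, and~\eqref{eq:ICU} means that the peak is less than~$\vp^+$.

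\subsection{System class}

Let $\Sigma$ be the set of all tuples $Z$ of parameters and initial values with
\[
 a,b,\beta_A,\gamma_1,S^0,I_A^0,I_S^0>0,\qquad \beta_S,\gamma_0,R^0\ge0,\qquad p,\bar\psi\in(0,1),\qquad \rho,k\in[0,1).
\]
These are the parameters which we call non-degenerate. Apart from the boundary cases $\gamma_1=0$, $\beta_A=0$, $p=1$ and $\bar\psi=1$, they include all systems considered in~\cite[Thm.~4.1]{Berg20}. With $x_+=\max\{x,0\}$ we define, for $Z\in\Sigma$,
\begin{equation}\label{eq:const}
\left.
\begin{aligned}
 &Q_A:=(1-p)S^0+I_A^0,\qquad Q_S:=pS^0+I_S^0,\qquad N_0:=N-\rho Q_S,\\
 &\psi_{\min}:=(1-k)\bar\psi,\qquad S_{\min}:=S^0\exp\Big(-\tfrac{\beta_AQ_A}{aN_0}-\tfrac{\beta_SQ_S}{bN_0}\Big),\\
 &z^0:=\tfrac{pI_A^0}{(1-p)I_S^0},\qquad \zeta:=1+\tfrac{(b-a)_+N}{(1-p)\beta_A\psi_{\min}S_{\min}},\qquad \bar z:=\max\{z^0,\zeta\},\\
 &\eta:=\min\big\{1,z^0,\tfrac ba\big\},\qquad \kappa:=\tfrac{\zeta}{\eta},\qquad \delta:=\tfrac{(b-a)_+}{a},\qquad \mu:=(1-p)\beta_A\bar z+p\beta_S .
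\end{aligned}\ \right\}
\end{equation}
We also use the subclasses
\[
 \Smon:=\{Z\in\Sigma\mid\text{(B1)--(B2) hold}\},\qquad \Sexact:=\{Z\in\Sigma\mid\text{(B1)--(B3) hold}\},
\]
where
\begin{enumerate}[(B1)]
\item $\beta_S\ge\rho\beta_A$;
\item either $k=0$, or $k\gamma_1\bar\psi\le\gamma_0(1-\bar\psi)$ and $k\gamma_1(\beta_AQ_A+\beta_SQ_S)\le(1-k)(\gamma_1-a)\beta_AN_0$;
\item $z^0\ge1$, and either $a=b$, or $a>b$ and $\psi_{\min}\beta_S\ge\rho b$.
\end{enumerate}
For $k>0$, assumption (B2) means that $\gamma_0>0$, $\gamma_1>a$ and $k$ is sufficiently small. The condition $z^0\ge1$ is part of (A2) in~\cite{Berg20}. The set $\Sexact$ has non-empty interior, and it contains the example of~\cite{Berg20}, see Section~\ref{Sec:Ex}.

The model can be reduced to four states. From~\eqref{eq:model} we obtain
\begin{equation}\label{eq:balance}
 \ddt\big((1-p)S+I_A\big)=-aI_A,\qquad \ddt\big(pS+I_S\big)=-bI_S .
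\end{equation}
Thus $D=\rho(Q_S-pS-I_S)$, that is
\begin{equation}\label{eq:P}
 P=N_0+\rho(pS+I_S).
\end{equation}
From now on $P$ is defined by~\eqref{eq:P}, and we view~\eqref{eq:model} as a system for $X=(S,I_A,I_S,\psi)$ on the convex set
\[
 \Omega:=\big\{X \;\big|\; S,I_A,I_S>0,\ \ (1-p)S+I_A\le Q_A,\ \ pS+I_S\le Q_S,\ \ \psi_{\min}\le\psi\le1\big\}.
\]
On $\Omega$ we have $I_A\le Q_A\le N_0\le P\le N$ and $S\le P$. Unless stated otherwise, solutions start at $X^0=(S^0,I_A^0,I_S^0,1)$. The unobserved compartment will be described by
\[
 J:=\tfrac{p}{1-p}I_A,\qquad z:=J/I_S,\qquad w:=J-I_S .
\]

\section{Controller design}\label{Sec:Contr}

For thresholds $0<\eps^-<\eps$, the controller from~\cite{Berg20} is
\begin{equation}\label{eq:BBFC}
 u(t)=\begin{cases}1,&\text{if } I_S(t)\ge\eps,\\ 0,&\text{if } I_S(t)\le\eps^-,\\ u(t-),&\text{otherwise,}\end{cases}\qquad u(0-)=0 .
\end{equation}
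The upper threshold is written as $\eps=\vp^+-\eps^+$ in~\cite{Berg20}. Unlike there, we admit $\eps<I_S^0$, in which case the controller begins with a lockdown.

Let $X^f=(S^f,I_A^f,I_S^f,1)$ be the solution for $u\equiv0$, and let
\[
 \tau(\eps):=\inf\{t\ge0\mid I_S^f(t)\ge\eps\}\in[0,\infty].
\]
For $\tau\in[0,\infty]$, let $\pi(\tau)$ be the peak for the input which equals $0$ on $[0,\tau)$ and $1$ on $[\tau,\infty)$. We set
\begin{equation}\label{eq:Pi}
 \Pi(\eps):=\pi(\tau(\eps)),\qquad \vp^*:=\pi(0).
\end{equation}
Each of these numbers is obtained from one open-loop solution, and neither depends on $\eps^-$ or~$\gamma_0$. For $\eps\le I_S^0$ we have $\Pi(\eps)=\vp^*$.

We first show that the closed loop is well posed and switches finitely often in total. The lower bound for the length of a lockdown is that of~\cite[Prop.~3.2]{Berg20}. The bound for the time between lockdowns is always positive, in contrast to the one given there.

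\begin{proposition}\label{prop:switch}
Let $Z\in\Sigma$ and $0<\eps^-<\eps$. Then \eqref{eq:model},~\eqref{eq:BBFC} has a unique global solution, and it stays in~$\Omega$. The set where $u=1$ consists of $n\ge0$ bounded intervals $[t_1,t_1'),\dots,[t_n,t_n')$, with $t_1=\tau(\eps)$ if $n\ge1$, and
\[
 n\le\frac{Q_S}{\eps-\eps^-},\qquad \sum_{j=1}^n(t_j'-t_j)\le\frac{Q_S}{b\eps^-},\qquad t_j'-t_j\ge\frac1b\ln\frac{\eps}{\eps^-},\qquad t_{j+1}-t_j'\ge\frac1\mu\ln\frac{\eps}{\eps^-}.
\]
\end{proposition}
\begin{proof}
The solution is uniquely determined by solving~\eqref{eq:model} with constant input until the next threshold is reached. By Lemma~\ref{lem:basic} it stays in $\Omega$, every lockdown ends in finite time, and $z\le\bar z$. The latter gives $-bI_S\le\dot I_S\le\mu I_S$, which implies the last two estimates. In particular, the switching times do not accumulate and the solution is global. During each lockdown, $S$ decreases and $I_S$ drops by at least $\eps-\eps^-$. So the positive, decreasing function $pS+I_S$, which starts at $Q_S$, drops by at least the same amount. This bounds~$n$. Finally, $I_S\ge\eps^-$ during lockdowns, and $b\int_0^\infty I_S\,{\rm d}t\le Q_S$ by~\eqref{eq:balance}.
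\end{proof}

We write $\Phi(\eps^-,\eps)$ for the peak of the closed loop, so that the set of feasible thresholds is
\[
 \cF_Z:=\{(\eps^-,\eps)\mid 0<\eps^-<\eps,\ \Phi(\eps^-,\eps)<\vp^+\}.
\]
Next we estimate the overshoot during a lockdown. Define
\[
 \cR:=\frac{(1-p)\beta_A}{a}+\frac{p\beta_S}{b},\qquad
 \Theta:=\frac{\max\{a,b\}(1-\bar\psi)}{\gamma_1}\min\Big\{\cR,\frac1{\bar\psi}\Big\},
\]
\[
 H(S):=p\int_0^S\Big(1-\frac{N_0+\rho p\sigma}{\bar\psi\cR\sigma}\Big)_+{\rm d}\sigma .
\]
The constant $\Theta$ accounts for the lag of the response. The non-decreasing function $H$ accounts for the growth which persists at the contact level~$\bar\psi$.

\begin{proposition}\label{prop:over}
Let $Z\in\Sigma$, let $u$ be an input with $u=1$ on $[t_0,t^*]$, and assume that $I_S(t^*)=\max_{[0,t^*]}I_S$. Then
\[
 \eta\,I_S(t^*)\le e^{\Theta}\Big(\max\{J(t_0),I_S(t_0)\}+H(S(t_0))\Big).
\]
\end{proposition}
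\begin{proof}
The function $W:=\frac p\cR\big(\frac{\beta_A}{a}I_A+\frac{\beta_S}{b}I_S\big)$ is a convex combination of $J$ and $I_S$, and
\begin{equation}\label{eq:W}
 \dot W=pF-\frac{pG}{\cR}=\frac{pG}{\cR}\Big(\psi\cR\frac SP-1\Big),\qquad \frac{pG}{\cR}\le\max\{a,b\}W .
\end{equation}
For $V:=W+H(S)$ it follows that
\[
 \dot V=\frac{pG}{\cR}(\psi\nu-1),\qquad\text{where}\quad \nu:=\min\Big\{\frac{\cR S}{P},\frac{N_0+\rho pS}{\bar\psi P}\Big\}\le\min\Big\{\cR,\frac1{\bar\psi}\Big\}.
\]
On $[t_0,t^*]$ we have $\dot\psi\le\gamma_1(\bar\psi-\psi)$, and hence $\psi\nu-1\le(\psi-\bar\psi)\nu\le(1-\bar\psi)e^{-\gamma_1(t-t_0)}\nu$. Therefore $\dot V\le\Theta\gamma_1e^{-\gamma_1(t-t_0)}V$, which gives $V(t^*)\le e^\Theta V(t_0)$. The claim follows because $V(t^*)\ge W(t^*)\ge\eta I_S(t^*)$ by Lemma~\ref{lem:basic}\,(iv).
\end{proof}

\section{Main results}

\subsection{Feasibility of the control design}

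Our first main result identifies $\vp^*$ as the critical capacity on $\Smon$, and it describes the feasible thresholds in terms of~$\Pi$.

\begin{theorem}\label{thm:main}
Let $Z\in\Sigma$, and let $\vp^*$ and $\Pi$ be as in~\eqref{eq:Pi}.
\begin{enumerate}[(i)]
\item There is $\eps_0>0$ such that $\Phi(\eps^-,\eps)\le\vp^*$ whenever $0<\eps^-<\eps\le\eps_0$. In particular, $\vp^+>\vp^*$ implies $\cF_Z\neq\emptyset$.
\item If $Z\in\Smon$, then the peak is at least $\vp^*$ for every input, and
\[
 \text{some input achieves~\eqref{eq:ICU}}\quad\Longleftrightarrow\quad\vp^+>\vp^*\quad\Longleftrightarrow\quad\cF_Z\ne\emptyset .
\]
\item If $Z\in\Smon$, then $\Pi$ is non-decreasing and, for all $0<\eps^-<\eps$,
\begin{equation}\label{eq:sandwich}
 \Pi(\eps)\le\Phi(\eps^-,\eps)\le\Pi(\kappa\eps).
\end{equation}
In particular, $\Phi(\eps^-,\eps)=\vp^*$ for $\eps\le I_S^0/\kappa$. In~\eqref{eq:sandwich}, $\kappa\eps$ may be replaced by any $\hat\eps>0$ with
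\begin{equation}\label{eq:hat}
 \eta\hat\eps\ge\min\{\zeta\eps,\ \eps+\delta\,\Pi(\hat\eps)\}.
\end{equation}
\item If $Z\in\Sexact$, then $\Phi(\eps^-,\eps)=\Pi(\eps)$ for all $0<\eps^-<\eps$, and hence
\[
 \cF_Z=\{(\eps^-,\eps)\mid0<\eps^-<\eps,\ \Pi(\eps)<\vp^+\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For $X_1\in\Omega$, let $\cP(X_1)$ be the peak of the solution with initial state $X_1$ and $u\equiv1$. Inequalities between states are meant componentwise, and $t_j,t_j'$ are the switching times from Proposition~\ref{prop:switch}. We prove~(i) in Step~1, the lower bounds in Step~2, the upper bound in Step~3 and~(iv) in Step~4.

\emph{Step 1}: We show~(i). Consider first the solution for $u\equiv1$. By Lemma~\ref{lem:basic} we have $I_A,I_S\to0$ and $S\to S_\infty>0$, hence $\psi\to\bar\psi$ and $P\to N_0+\rho pS_\infty$. The function $W$ in~\eqref{eq:W} is positive and tends to zero, so it is not eventually increasing. Thus $\bar\psi\cR S_\infty\le N_0+\rho pS_\infty$. Since the integrand of $H$ is non-decreasing, we obtain $H(S_\infty)=0$. We may therefore choose $T>0$ and $\eps_0>0$ such that, along this solution,
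\[
 \eps_0\le\min_{[0,T]}I_S\qquad\text{and}\qquad e^\Theta\big(\bar z\eps_0+H(S(T))\big)\le\eta I_S^0 .
\]
Now consider the closed loop with $\eps^-<\eps\le\eps_0$. The first lockdown starts at $t_1=0$ and lasts beyond~$T$, and $I_S\le\vp^*$ while it lasts. Whenever $u=0$ we have $I_S<\eps\le I_S^0\le\vp^*$. If the peak is attained in $[t_j,t_j')$ with $j\ge2$, then we use $I_S(t_j)=\eps$, $J(t_j)\le\bar z\eps$ and $S(t_j)\le S(T)$ in Proposition~\ref{prop:over} to find $\Phi(\eps^-,\eps)\le I_S^0\le\vp^*$.

\emph{Step 2}: From now on let $Z\in\Smon$. We claim that an input which vanishes on $[0,\tau)$ has peak at least~$\pi(\tau)$. This is trivial for $\tau=\infty$. Otherwise the solution equals $X^f$ on $[0,\tau]$, and its maximum of $I_S$ on $[\tau,\infty)$ is at least $\cP(X^f(\tau))$ by Lemma~\ref{lem:comp}\,(i). This proves the claim.

The case $\tau=0$, together with~(i), gives~(ii). The case $\tau=\tau(\eps)$ gives the lower bound in~\eqref{eq:sandwich}. The claim also shows that $\pi$ is non-decreasing. Hence $\Pi$ is non-decreasing and, for every $\hat\eps>0$,
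\begin{equation}\label{eq:ref}
 \cP(X^f(t))\le\pi(t)\le\Pi(\hat\eps)\qquad\text{for all finite } t\le\tau(\hat\eps).
\end{equation}

\emph{Step 3}: Let $\hat\eps$ satisfy~\eqref{eq:hat}, as $\hat\eps=\kappa\eps$ does. Then $\hat\eps\ge\eps$. Set $M:=\Pi(\hat\eps)$ and $\hat\tau:=\tau(\hat\eps)$. We show that $\Phi(\eps^-,\eps)\le M$. If $n=0$, then $\Phi(\eps^-,\eps)=\Pi(\eps)\le M$. Let $n\ge1$. Then $X(t_1)=X^f(t_1)$, and~\eqref{eq:ref} gives
\[
 \eps\le I_S(t_1)\le\cP(X(t_1))\le M .
\]
We have $I_S<\eps$ whenever $u=0$, and $I_S\le\cP(X(t_j))$ on $[t_j,t_j')$. So it suffices to prove $\cP(X(t_j))\le M$ for all~$j$, which we do by induction. Let $j\ge2$ and assume the bound for all smaller indices. Then $I_S\le M$ on $[0,t_j]$, and $I_S(t_j)=\eps\le I_S(t_1)$.

\emph{Case 1}: $J(t_j)\le J(t_1)$. Since $S$ decreases and $\psi(t_1)=1$, we have $X(t_j)\le X(t_1)$. Lemma~\ref{lem:comp}\,(i) yields $\cP(X(t_j))\le\cP(X(t_1))\le M$.

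\emph{Case 2}: $J(t_j)>J(t_1)$. Then $z(t_j)>z(t_1)$ and $w(t_j)>w(t_1)$. By Lemma~\ref{lem:basic}\,(iii) this is only possible if $z(t_j)\le\zeta$ and $w(t_j)\le\delta M$. Hence
\[
 J(t_j)\le\min\{\zeta\eps,\ \eps+\delta M\}\le\eta\hat\eps .
\]
By Lemma~\ref{lem:comp}\,(ii) there is $t'\ge0$ with $S^f(t')=S(t_j)$ and $X(t_j)\le X^f(t')$. If $t'\le\hat\tau$, then Lemma~\ref{lem:comp}\,(i) and~\eqref{eq:ref} give $\cP(X(t_j))\le M$. If $\hat\tau<t'$, then $S^f(\hat\tau)>S(t_j)$ and $I_S^f(\hat\tau)=\max_{[0,\hat\tau]}I_S^f\ge\hat\eps\ge I_S(t_j)$. Moreover, Lemma~\ref{lem:basic}\,(iv) gives $J^f(\hat\tau)\ge\eta\hat\eps\ge J(t_j)$. Thus $X(t_j)\le X^f(\hat\tau)$, and again $\cP(X(t_j))\le M$. This completes the proof of~(iii).

\emph{Step 4}: We show~(iv). If $a=b$ and $z^0\ge1$, then $\kappa=1$ and~\eqref{eq:sandwich} applies. Let $a>b$. We may assume $n\ge1$, and we set $z_1:=z(t_1)$. It suffices to prove that $z(t)\le z_1$ for all $t\ge t_1$. Indeed, then $J(t_j)\le z_1\eps\le J(t_1)$ for all $j\ge2$, and the argument of Case~1 gives $\cP(X(t_j))\le\cP(X(t_1))\le\Pi(\eps)$.

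The function $s:=S/P$ is non-increasing, since $\dot s=\frac sP(\rho bI_S-\psi G)\le0$ by (B3). By~\eqref{eq:zw} we have $\dot z=h(\psi s,z)$, where
\[
 h(r,z)=r\big((1-p)\beta_Az+p\beta_S\big)(1-z)+(b-a)z .
\]
We claim that $h(\psi(t)s(t),z_1)\le0$ for all $t\ge t_1$. This is clear if $z_1\ge1$. If $z_1<1\le z^0$, let $t'\in(0,t_1]$ be the first time at which $z=z_1$. Then $\psi(t')=1$ and $h(s(t'),z_1)=\dot z(t')\le0$. The claim follows because $h(\cdot,z_1)$ is increasing and $\psi(t)s(t)\le s(t')$ for $t\ge t'$. So the constant $z_1$ is a supersolution of the scalar equation for $z$ on $[t_1,\infty)$, and $z\le z_1$ there.
\end{proof}

On $\Sexact$, feasibility is independent of $\eps^-$, and the feasible values of $\eps$ form an interval whose endpoint can be found by bisection. The lower threshold may then be chosen freely, for instance to adjust the dwell times in Proposition~\ref{prop:switch}.

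For $a<b$ the constant $\kappa$ may be large, and~\eqref{eq:hat} can be more useful. For example, if $Z\in\Smon$, $a\le b$ and $z^0\ge1$, then $\Pi(\eps)<\vp^+$ is necessary and $\Pi\big(\eps+(\frac ba-1)\vp^+\big)<\vp^+$ is sufficient for feasibility. The next result shows that the first condition alone is not sufficient, because a later wave can be higher than the first.

\begin{proposition}\label{prop:sharp}
For all $0<a<b$ there exist $Z\in\Smon$ with these removal rates and $z^0=1$, and thresholds $0<\eps^-<\eps$, such that $\Phi(\eps^-,\eps)>\Pi(\eps)$.
\end{proposition}
\begin{proof}
Take $\rho=k=R^0=0$, $p=\frac12$, $\gamma_0=\gamma_1=1$, $\beta_A=\beta_S=\beta>b$, $\bar\psi<a/\beta$ and $I_A^0=I_S^0=\eps=1$. The value of $S^0$ will be large. We first study the limit system in which $S/P$ is replaced by~$1$. For given $\psi(\cdot)$, its equations for $(I_A,I_S)$ are linear with positive off-diagonal coefficients, and $\ddt(I_A+I_S)\le(\psi\beta-a)(I_A+I_S)$. In particular, $I_A+I_S\to0$ for $u\equiv1$.

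Let $\cP_\infty(z,\psi_0)$ be the peak of the limit system for $u\equiv1$ and initial values $(I_A,I_S,\psi)=(z,1,\psi_0)$. This function is non-decreasing in both arguments and lower semicontinuous. Since $\beta>b$, the peak $\cP_\infty(1,1)$ is attained at a positive time, at which the transition matrix has positive entries. Hence $\cP_\infty(z_*,1)>\cP_\infty(1,1)$ for $z_*:=1+\frac{b-a}{2\beta}$, and there is $\psi_*\in(b/\beta,1)$ with $\cP_\infty(z_*,\psi_*)>\cP_\infty(1,1)$.

Now close the loop in the limit system. By~\eqref{eq:zw} we have $\dot z\ge z(b-a-\beta(z-1))\ge\frac{b-a}{2}$ whenever $1\le z\le z_*$. Thus $z\ge1$ always, and $z(t)\ge z_*$ for $t\ge1/\beta$. After the first lockdown we have $\dot\psi=1-\psi$ and $\dot I_S\ge(\psi\beta-b)I_S$, so a second lockdown starts at a finite time~$t_2$. As $\eps^-\to0$ we have $t_1'\to\infty$ and $(I_A+I_S)(t_1')\to0$, hence $t_2-t_1'\to\infty$ and $\psi(t_2)\to1$. By Sard's theorem we can therefore fix $\eps^-$ such that $\dot I_S(t_1')<0$, $z(t_2)\ge z_*$ and $\psi(t_2)\ge\psi_*$. Then also $\dot I_S(t_2)>0$.

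In the original system $I_A+I_S\le2e^{\beta t}$, so $S/P\to1$ uniformly on bounded intervals as $S^0\to\infty$. Since both threshold crossings are transversal, $t_1'$, $t_2$ and $(I_A,I_S,\psi)(t_2)$ converge to their values in the limit system. Hence $\cP(X(t_2))>\cP_\infty(1,1)$ for large~$S^0$. Finally, $\Phi(\eps^-,1)\ge\cP(X(t_2))$ by Lemma~\ref{lem:comp}\,(i), and $\Pi(1)\le\cP_\infty(1,1)$ because $S/P\le1$.
\end{proof}

\subsection{Robustness of the control design}

Our second main result is an explicit sufficient condition. It takes the place of (A3)--(A5) in~\cite{Berg20} and needs none of (B1)--(B3).

\begin{theorem}\label{thm:robust}
Let $Z\in\Sigma$ and $\eps\ge I_S^0$, and assume that
\begin{equation}\label{eq:C}
 e^\Theta\Big(\min\Big\{\bar z\eps,\ \eps+\max\big\{(z^0-1)I_S^0,\ \delta\vp^+\big\}\Big\}+H\Big(\frac{(Q_S-\eps)_+}{p}\Big)\Big)<\eta\,\vp^+ .
\end{equation}
Then~\eqref{eq:ICU} holds for every input such that $u(t)=1$ whenever $I_S(t)\ge\eps$. In particular, $(\eps^-,\eps')\in\cF_Z$ for all $0<\eps^-<\eps'\le\eps$.
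\end{theorem}
\begin{proof}
Condition~\eqref{eq:C} implies $\eps<\vp^+$. Suppose that there is a first time $t^*$ with $I_S(t^*)=\vp^+$, and let $t_0$ be the last time before $t^*$ with $I_S(t_0)=\eps$. Then $u=1$ on $[t_0,t^*]$ and $pS(t_0)\le Q_S-\eps$. By Lemma~\ref{lem:basic}\,(iii) on $[0,t_0]$, the minimum in~\eqref{eq:C} is an upper bound for $J(t_0)$, and it is also at least $\eps=I_S(t_0)$. Now Proposition~\ref{prop:over} contradicts~\eqref{eq:C}.
\end{proof}

Both sides of~\eqref{eq:C} are continuous in~$Z$. For fixed thresholds, \eqref{eq:C} and $I_S^0<\eps$ therefore describe an explicit, relatively open subset of $\Sigma$ on which the controller is feasible.

Theorem~\ref{thm:robust} also covers late and inaccurate reports. Suppose that only $y(t)=I_S(t-d(t))+v(t)$ is available, where $0\le d(t)\le\min\{t,\bar d\}$ and $|v(t)|\le\bar v$. Since $\dot I_S\le\mu I_S$, we have $y(t)\ge e^{-\mu\bar d}I_S(t)-\bar v$. Under the assumptions of the theorem it thus suffices that $u(t)=1$ whenever $y(t)\ge e^{-\mu\bar d}\eps-\bar v$.

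\section{Numerical example}\label{Sec:Ex}

We apply the results to \emph{Example City} from~\cite[Sec.~5]{Berg20}. All statements in this section follow from explicit estimates, and no simulation is used. The data are
\begin{gather*}
 \beta_A=0.37,\quad\beta_S=0.43,\quad a=b=0.1,\quad p=0.02,\quad\rho=0.15,\quad\gamma_0=\gamma_1=1,\quad\bar\psi=0.31,\quad k=\tfrac3{170},\\
 S^0=89950,\quad I_A^0=49,\quad I_S^0=1,\quad R^0=10^4,\quad\vp^+=44 .
\end{gather*}
Then $N=10^5$, $Q_A=88200$, $Q_S=1800$, $N_0=99730$, $\cR=3.712$, $z^0=\zeta=\eta=1$ and $\delta=0$. Up to rounding, the inequalities in (B1) and (B2) read $0.43\ge0.056$, $0.0055\le0.69$ and $590\le32624$. Hence $Z\in\Sexact$. By~\eqref{eq:zw} we have $J\equiv I_S$, so that
\begin{equation}\label{eq:ex}
 \dot I_S=\big(0.3712\,\psi S/P-0.1\big)I_S .
\end{equation}

\emph{Every $\eps\le35$ is feasible.} With $S_*:=N_0/(\bar\psi\cR-\rho p)>86894$, the integrand of $H$ is at most $(\sigma-S_*)_+/S_*$. For $\eps=35$ we have $(Q_S-\eps)/p=88250$, and
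\[
 H(88250)\le\frac{0.02\cdot1356^2}{2\cdot86894}<0.212,\qquad e^\Theta=e^{0.069/0.31}<1.2493 .
\]
Since $1.2493\cdot35.212<44$, condition~\eqref{eq:C} holds. This covers every $\eps^-$, and it includes the value $\eps=34$ which was simulated in~\cite{Berg20}.

\emph{No $\eps\ge36$ is feasible.} By Theorem~\ref{thm:main}\,(iii) it suffices to show $\Pi(36)\ge44$. For $u=0$ and as long as $S\ge87000$, we have $\dot I_S\ge\big(1-\frac{0.1}{0.3712\cdot0.87}\big)pF\ge0.69\,pF$, hence $I_S\ge1+0.69\,p(S^0-S)$. As $I_S^f\to0$, the function $S^f$ does reach $87000$, and $I_S^f>41$ at that time. So $\tau:=\tau(36)$ comes earlier, and
\[
 (pS+I_S)(\tau)\ge1799-\tfrac{35}{0.69}+36>1784 .
\]
Let $u=1$ from time $\tau$ on, and suppose that $I_S<44$ on $[\tau,\tau+4]$. By~\eqref{eq:balance} we have $pS\ge1784-17.6-44$ on this interval, so $S/P\ge0.861$. Furthermore, $\psi(\tau+t)\ge\psi_{\min}+(1-\psi_{\min})e^{-t}$, and the integral of this function over $[0,4]$ exceeds~$1.9$. Then~\eqref{eq:ex} gives the contradiction
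\[
 \ln\frac{I_S(\tau+4)}{36}\ge0.3712\cdot0.861\cdot1.9-0.4>0.207>\ln\frac{44}{36}.
\]

\emph{Comparison with~\cite[Thm.~4.1]{Berg20}.} For these data, the constants defined there are $M_1\approx1.737\cdot10^{-3}$, $M_2\approx2.42\cdot10^{-4}$ and $M_3\approx0.47$. Conditions (A1)--(A3) hold, (A4) means $\eps>M_2/M_1\approx0.14$, and (A5) reads
\[
 \eps\,\frac{0.3712\,(0.9-\eps/2000)+M_1\eps-M_2}{0.1+M_1\eps-M_2}<44 .
\]
The left-hand side is about $29.8$ for $\eps=10$, about $45.0$ for $\eps=16$ and about $82.8$ for $\eps=34$. Thus (A5) already rejects $\eps=16$, whereas the critical threshold lies in $[35,36]$.

On the other hand, (A1)--(A5) do not contain~$\gamma_1$, so they still hold for $\eps=10$ if we change $\gamma_1$ to $0.01$. For this system no input achieves~\eqref{eq:ICU}. Indeed, every input gives $\psi(t)\ge1-0.01\,t$. If $I_S<44$ on $[0,25]$, then $pS\ge1800-110-44$ there by~\eqref{eq:balance}, so $S/P\ge0.823$. Then~\eqref{eq:ex} gives the contradiction
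\[
 \ln I_S(25)\ge0.3712\cdot0.823\cdot21.875-2.5>4.18>\ln44 .
\]
Hence \cite[Thm.~4.1]{Berg20}, as stated in the arXiv version, is not correct. In Step~4 of its proof, a factor which multiplies the negative quantity $\dot S$ is estimated from above instead of from below. Theorem~\ref{thm:robust} repairs the statement, with the dependence on $\gamma_1$ entering through~$\Theta$.

\section{Conclusion}

We have shown that, for all non-degenerate SIRASD models, the bang-bang funnel controller can respect every ICU capacity which a permanent lockdown respects. Under (B1)--(B2), neither knowledge of the full state nor intermediate levels of distancing allow for a smaller capacity. Under (B1)--(B3), one open-loop solution decides whether a given pair of thresholds is feasible for the entire course of the epidemic.

Two questions remain open. We have proved the necessity of $\vp^+>\vp^*$ only under (B1)--(B2), and we do not know how far these assumptions can be relaxed. For systems in $\Smon\setminus\Sexact$, in particular for $a<b$, the critical capacity is exact, but the feasible thresholds are only enclosed from both sides. Proposition~\ref{prop:sharp} shows that $\kappa$ cannot be replaced by~$1$ there, and we do not claim that our value of $\kappa$ is optimal.

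\appendix
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\section{Properties of solutions}

Parts (ii) and (iii) of the first lemma refine estimates from the appendix of~\cite{Berg20}.

\begin{lemma}\label{lem:basic}
Let $Z\in\Sigma$ and let $u$ be any input.
\begin{enumerate}[(i)]
\item For every initial state in $\Omega$, the solution is unique, global and stays in~$\Omega$. Moreover, $\dot S<0$, and $I_A(t),I_S(t)\to0$ as $t\to\infty$.
\end{enumerate}
For the solution starting at $X^0$ and all $0\le t'\le t$ we further have:
\begin{enumerate}[(i)]
\setcounter{enumi}{1}
\item $S(t)\ge S_{\min}$;
\item $z(t)\le\max\{z(t'),\zeta\}$ and $w(t)\le\max\{w(t'),\ \delta\max_{[t',t]}I_S\}$;
\item if $I_S(t)=\max_{[0,t]}I_S$, then $J(t)\ge\eta I_S(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
To show~(i), note that the right-hand side is smooth in the state near~$\Omega$, so there is a unique local solution. As long as all four components are positive, the sums in~\eqref{eq:balance} decrease. Hence $I_A\le N_0\le P$ and $K\bar\psi\in[\psi_{\min},1]$, which keeps $\psi$ in $[\psi_{\min},1]$. Furthermore,
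\[
 \dot S\ge-GS/N_0,\qquad\dot I_A\ge-aI_A,\qquad\dot I_S\ge-bI_S,
\]
so no component vanishes in finite time. The solution thus stays in the bounded set $\Omega$ and is global, and $F>0$. Since $S$ and the sums in~\eqref{eq:balance} are monotone, $I_A$ and $I_S$ converge. Their limits are zero, because~\eqref{eq:balance} gives $\int_0^\infty I_A\,{\rm d}t\le Q_A/a$ and $\int_0^\infty I_S\,{\rm d}t\le Q_S/b$. Together with $\dot S\ge-GS/N_0$, these bounds also prove~(ii).

To show~(iii), we compute
\begin{equation}\label{eq:zw}
 \dot z=\psi\frac SP\big((1-p)\beta_Az+p\beta_S\big)(1-z)+(b-a)z,\qquad \dot w=-aw+(b-a)I_S .
\end{equation}
If $z\ge\zeta$, then $z\ge1$, and (ii) gives
\[
 \dot z\le z\Big(b-a-\frac{(1-p)\beta_A\psi_{\min}S_{\min}}{N}(z-1)\Big)\le0 .
\]
This yields the bound for $z$. The bound for $w$ follows from $\dot w\le-a(w-\delta I_S)$.

To show~(iv), let $m:=I_S(t)$. Since $\eta\le b/a$ and $\eta\le1$, we have $(b-a)I_S\ge a(\eta-1)m$ on $[0,t]$. Likewise, $w(0)=(z^0-1)I_S^0\ge(\eta-1)m$. Hence~\eqref{eq:zw} gives $w(t)\ge(\eta-1)m$, which is the claim.
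\end{proof}

We call a state \emph{reachable} if it lies on the solution starting at $X^0$ for some input. Recall that $\cP(X_1)$ is the peak for the initial state $X_1$ and $u\equiv1$.

\begin{lemma}\label{lem:comp}
Let $Z\in\Smon$ and let $X_1$ be reachable.
\begin{enumerate}[(i)]
\item If $\tilde X_1\in\Omega$ and $X_1\le\tilde X_1$ componentwise, then for every input the solution starting at $\tilde X_1$ has peak at least $\cP(X_1)$. In particular, $\cP(X_1)\le\cP(\tilde X_1)$.
\item There is $t'\ge0$ such that $X_1\le X^f(t')$, with equality in the component~$S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $c:=0$ if $k=0$, and $c:=\frac{\gamma_1k\bar\psi}{(\gamma_1-a)N_0}$ otherwise. By (B2) we have, in both cases,
\begin{equation}\label{eq:c}
 c\ge0,\qquad c(\gamma_1-a)=\frac{\gamma_1k\bar\psi}{N_0},\qquad cG\le\psi_{\min}\beta_A\ \text{ on }\Omega .
\end{equation}
Define $\chi:=\psi+cI_A$ and $\Lambda:=\gamma_1(\psi-K\bar\psi)+caI_A$.

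\emph{Step 1}: We show that, on $\Omega$ and for every input,
\begin{equation}\label{eq:psi}
 \dot\psi\ge caI_A-\Lambda,\qquad\text{and hence}\qquad\dot\chi\ge c(1-p)F-\Lambda,
\end{equation}
with equality for $u=1$. It suffices to check that $\gamma_0(1-\psi)\ge\gamma_1(K\bar\psi-\psi)$. This is clear if $\psi\ge K\bar\psi$. Otherwise $k>0$ and $\psi_{\min}\le\psi<\bar\psi$, and (B2) gives $\gamma_1(K\bar\psi-\psi)\le\gamma_1k\bar\psi\le\gamma_0(1-\bar\psi)\le\gamma_0(1-\psi)$.

\emph{Step 2}: We show that $\Lambda\ge0$ at every reachable state. Since $P$ is non-increasing and $\dot I_A\ge-aI_A$, we have $\ddt(I_A/P)\ge-aI_A/N_0$. With~\eqref{eq:psi} and~\eqref{eq:c} we obtain
\[
 \dot\Lambda=\gamma_1\dot\psi+\gamma_1k\bar\psi\,\ddt\frac{I_A}{P}+ca\dot I_A
 \ge-\gamma_1\Lambda+aI_A\Big(c\gamma_1-\frac{\gamma_1k\bar\psi}{N_0}-ca\Big)=-\gamma_1\Lambda .
\]
The claim follows because $\Lambda(X^0)>0$.

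\emph{Step 3}: We pass to the coordinates $Y=(S,I_A,I_S,\chi)$, in which $\Omega$ is still convex. In these coordinates,
\begin{align*}
 \frac{\partial F}{\partial S}&=\frac{\psi G(N_0+\rho I_S)}{P^2}, &
 \frac{\partial F}{\partial I_A}&=\frac SP(\psi\beta_A-cG),\\
 \frac{\partial F}{\partial I_S}&=\frac{\psi S}{P^2}\big(\beta_S(N_0+\rho pS)-\rho\beta_AI_A\big), &
 \frac{\partial F}{\partial\chi}&=\frac{GS}{P}.
\end{align*}
All four derivatives are non-negative on $\Omega$, by~\eqref{eq:c}, (B1) and $I_A\le N_0$. Moreover, \eqref{eq:c} gives
\[
 \Lambda=\gamma_1(\chi-\bar\psi)-\gamma_1k\bar\psi I_A\Big(\frac1{N_0}-\frac1P\Big),
\]
which is non-increasing in $S$, $I_A$ and $I_S$. So the components of $L:=(0,aI_A,bI_S,\Lambda)$ satisfy $\partial L_i/\partial Y_i\ge0$ and $\partial L_i/\partial Y_l\le0$ for $l\neq i$. All these derivatives are bounded on~$\Omega$. For two points $Y,\tilde Y$ put $m:=\sum_l(Y_l-\tilde Y_l)_+$. Integrating along the segment between them, we find a constant $C$, depending only on~$Z$, such that
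\begin{equation}\label{eq:onesided}
 F(Y)-F(\tilde Y)\le Cm,\qquad\text{and}\qquad L_i(\tilde Y)-L_i(Y)\le Cm\quad\text{if } Y_i\ge\tilde Y_i .
\end{equation}

\emph{Step 4}: We show~(i). Let $Y$ be the solution from $X_1$ with $u\equiv1$, and let $\tilde Y$ be the solution from $\tilde X_1$ with an arbitrary input. Since $c\ge0$, we have $Y(0)\le\tilde Y(0)$. Since $F>0$, we may parametrize each solution by its own number of new infections, $x=S(0)-S(t)$ and $x=\tilde S(0)-\tilde S(t)$, respectively. These are $C^1$ changes of time onto intervals $[0,x_\infty)$ and $[0,\tilde x_\infty)$. With $q:=(-1,\,1-p,\,p,\,c(1-p))$, we obtain from~\eqref{eq:model} and~\eqref{eq:psi} that
\[
 \frac{{\rm d}Y}{{\rm d}x}=q-\frac{L(Y)}{F(Y)},\qquad\frac{{\rm d}\tilde Y}{{\rm d}x}\ge q-\frac{L(\tilde Y)}{F(\tilde Y)}
\]
almost everywhere. Fix $x_1<\min\{x_\infty,\tilde x_\infty\}$. On $[0,x_1]$, both $F(Y)$ and $F(\tilde Y)$ are bounded away from zero, and $L(Y)\ge0$ by Step~2. At almost every $x\in[0,x_1]$ with $Y_i>\tilde Y_i$, \eqref{eq:onesided} therefore gives
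\[
 \frac{{\rm d}}{{\rm d}x}(Y_i-\tilde Y_i)\le\frac{L_i(\tilde Y)-L_i(Y)}{F(\tilde Y)}+L_i(Y)\,\frac{F(Y)-F(\tilde Y)}{F(Y)F(\tilde Y)}\le C'm
\]
with a constant $C'$. Thus $\frac{{\rm d}m}{{\rm d}x}\le4C'm$ almost everywhere, and $m(0)=0$. By Gr\"onwall's lemma, $m\equiv0$. Hence $Y(x)\le\tilde Y(x)$ for all $x<\min\{x_\infty,\tilde x_\infty\}$.

If $\tilde x_\infty<x_\infty$, then $\tilde I_S(x)\to0$ as $x\to\tilde x_\infty$ by Lemma~\ref{lem:basic}\,(i), whereas $I_S(\tilde x_\infty)>0$. This contradicts $I_S\le\tilde I_S$. So $x_\infty\le\tilde x_\infty$, and $I_S\le\tilde I_S$ on all of $[0,x_\infty)$. This proves~(i).

\emph{Step 5}: We show~(ii). Let $X$ be a solution from $X^0$ which passes through $X_1$, and parametrize both $X$ and $X^f$ by $x=S^0-S$. In the original coordinates, $F(S,I_A,I_S,1)$ is non-decreasing in $I_A$ and, by (B1), in~$I_S$. With $m:=(I_A-I_A^f)_++(I_S-I_S^f)_+$ and $\psi\le1$ we obtain
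\[
 F(X)-F(X^f)\le F(S,I_A,I_S,1)-F(S,I_A^f,I_S^f,1)\le C''m
\]
with a constant $C''$. The argument of Step~4, applied only to the components $I_A$ and $I_S$, shows that $m\equiv0$ and that the parameter interval of $X^f$ contains that of~$X$. This proves~(ii).
\end{proof}

\end{document}
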